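\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Price Competition in a Wireless Operators Market: A Short Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Korcak, Iosifidis, Alpcan and Koutsopoulos studied $I\geq 2$ wireless operators who set prices for users with a reservation utility. Their main theorem divides the pure Nash equilibria of operators with equal spectrum into three regimes, and asserts that the prices converge to one of these equilibria. We give a short proof based on one first order test and one comparison inequality. Convergence holds from any initial prices, even with unequal spectrum, when the operators best respond one at a time and each has infinitely many turns. The price cap, if there is one, is at least $I/(I-1)$. The proof also establishes the continuum of equilibria in the middle regime, for which the original paper relied on simulations. The original statement needs one correction: at the two endpoints of that regime the equilibrium is unique.
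\end{abstract}

\section{Introduction}

Suppose that two companies with equal spectrum sell wireless access in a town which also runs a free network. If spectrum is scarce, some residents stay with the free network, and each company prices as a monopolist. If spectrum is plentiful, the free network is irrelevant, and the companies fight for each other's customers. In between, they charge just enough to leave every resident indifferent to the free service. A company that raises its price then loses users to the town, while one that lowers it can win users only from its rival. Its demand has a kink, and many price pairs are stable.

The main theorem of Korcak, Iosifidis, Alpcan and Koutsopoulos \cite[Theorem IV.1]{kiak} makes this picture precise for $I$ operators, and asserts that repeated price updates lead to an equilibrium. The kink is the source of difficulty in both parts.

In this paper we prove the theorem directly. The key observation is that, at the kink, whether a price is a best response depends on that price alone. Moreover, every best response meets this condition, whether or not it was chosen at the kink. Hence, once each operator has moved, the first visit to the kink is an equilibrium. Prices that never visit the kink eventually stay on one side of it, where demand is smooth and the analysis takes a few lines.

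\subsection{Related Work and Contribution}

The model and the three regimes are due to \cite{kiak}. The proof there shows that each branch of the revenue is log-concave, optimizes the branches separately under perturbed constraints, constructs a potential, and locates the equilibria through harmonic means. For the pricing game it uses eight lemmas and an auxiliary theorem. The existence of infinitely many equilibria is supported numerically. Convergence is deduced from the theory of finite potential games \cite{ms}, although the prices range over an interval; see \cite{kuk} for the additional care that infinite games require. Later work by these authors concerns collusion \cite{wiopt}, \cite{tmc}. Our comparison is with \cite{kiak}, which contains the only earlier proof we have seen.

On one side of the kink the demand is of logit type. Uniqueness and stability for smooth demands of this kind are well known \cite{mr}, \cite{gallego}; see \cite{nz} for a recent treatment on a price grid. We borrow two ideas from Milgrom and Roberts \cite{mr}: bounding an adjustment process by its upper and lower limits, and the dominant diagonal argument, of which Lemma~\ref{lem:compare} is a variant. Their theorems do not apply directly here, because at the kink a best response can fall when a rival's price rises. Equilibria at a demand kink are familiar from Salop's model \cite{salop}, and the asymmetric ones were characterized for the Hotelling model in \cite{merel}.

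We contribute the following: \textbf{(i)} a derivation of all pure equilibria for equal spectrum, including the continuum, from two short lemmas, \textbf{(ii)} an elementary proof that sequential best responses converge to a single equilibrium, for arbitrary amounts of spectrum and any order in which everyone has infinitely many turns, and \textbf{(iii)} examples showing that three stronger readings of ``convergence'' are false. The proofs do not rely on any cited result.

Sections~\ref{sec:model} and~\ref{sec:users} recall the model and the behavior of the users. Section~\ref{sec:prices} states the theorem, Section~\ref{sec:rules} discusses other update rules, and Section~\ref{sec:concl} concludes. The complete proof is in the Appendix.

\section{System Model}\label{sec:model}

The market of \cite{kiak} has operators $\mathcal{I}=\{1,\ldots,I\}$, $I\geq2$, and a continuum of users of mass $N$. Operator $i$ holds spectrum $W_i>0$, charges the price $\lambda_i$, and serves a fraction $x_i>0$ of the users.

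\subsubsection{Valuation function}
A user of operator $i$ obtains the net utility
\[
U_i=\log\frac{W_i}{Nx_i}-\lambda_i .
\]

\subsubsection{Neutral Operator}
The remaining fraction $x_0\geq0$ takes an outside option of constant utility $U_0$. We put
\[
\alpha_i=\frac{W_i}{Ne^{U_0}},\qquad
y_i=\alpha_ie^{-\lambda_i},\qquad
S=\sum_{j\in\mathcal{I}}y_j ,
\]
so that $U_i-U_0=\log(y_i/x_i)$.

\subsubsection{Revenue}
Operator $i$ earns $R_i=N\lambda_ix_i$. Prices lie in $[0,\lambda_{max}]$, where
\[
\lambda_{max}\geq p:=\frac{I}{I-1}.
\]
This bound is implicit in \cite{kiak}, where $p$ is an equilibrium price. We also allow $\lambda_{max}=\infty$, meaning that prices lie in $[0,\infty)$. Inequalities between vectors are componentwise, and $\one=(1,\ldots,1)$.

\section{User Strategy and Market Dynamics}\label{sec:users}

\subsection{User Strategy Update}
Users of an option $k\in\mathcal{I}\cup\{0\}$ switch to operator $j\in\mathcal{I}$ at rate $x_j[U_j-U_k]_+$, and to the outside option at rate $\gamma[U_0-U_k]_+$, where $\gamma>0$. A state is \emph{stationary} if inflow equals outflow at every option.

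\subsection{Market Stationary Points}
Each price vector has exactly one stationary point (Lemma~\ref{lem:users}), namely
\begin{equation}\label{eq:demand}
x_i^*=\frac{y_i}{\max\{1,S\}}\quad(i\in\mathcal{I}),
\qquad x_0^*=[1-S]_+ .
\end{equation}
Following \cite{kiak}, we write $\Lambda_A$, $\Lambda_B$, $\Lambda_C$ for the sets of price vectors with $S<1$, $S>1$, $S=1$ respectively, and $X_A$, $X_B$, $X_C$ for the corresponding sets of stationary points. The kink is $\Lambda_C$.

\section{Price Competition Among Operators}\label{sec:prices}

\subsection{Price Competition Game $\mathcal{G_P}$}
The operators anticipate (\ref{eq:demand}), and so they play the game $\mathcal{G_P}$ with payoffs
\[
R_i(\lambda)=\frac{N\lambda_iy_i}{\max\{1,S\}} .
\]
We write NE for a pure Nash equilibrium of this game.

A \emph{best response path} is a sequence of price vectors $\lambda(0),\lambda(1),\ldots$ in which, at each step, one operator adopts a best response to the current prices of the others, and in which every operator has infinitely many turns. A turn may leave the price unchanged. The initial prices and the order of turns are otherwise arbitrary.

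\subsection{Best Response Strategy of Operators}
We never need to compute a best response, only to recognize one. Define $m=(m_1,\ldots,m_I)$ by
\begin{align}
m_i(\lambda)&=\min\Big\{\lambda_{max},\ \frac{1}{1-y_i/S}\Big\}\nonumber\\
&=\min\Big\{\lambda_{max},\ 1+\frac{\alpha_i}{\sum_{j\neq i}\alpha_je^{\lambda_i-\lambda_j}}\Big\}.
\label{eq:m}
\end{align}
The function $m_i$ is continuous, exceeds $1$, and is nondecreasing in the prices of the rivals of $i$. By Lemma~\ref{lem:test}, operator $i$ is best responding at $\lambda$ if and only if
\begin{equation}\label{eq:test}
\begin{cases}
\lambda_i=1 & \text{when } S<1,\\
1\leq\lambda_i\leq m_i(\lambda) & \text{when } S=1,\\
\lambda_i=m_i(\lambda) & \text{when } S>1.
\end{cases}
\end{equation}

\subsection{Equilibrium Analysis of $\mathcal{G_P}$}

\begin{thm}\label{thm:main}
Let $I\geq2$ and $\lambda_{max}\geq p=I/(I-1)$. For any $\alpha_1,\ldots,\alpha_I>0$, every best response path converges to a NE. If $\alpha_i=\alpha$ for all $i$, the NE are as follows.
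\begin{itemize}
\item For $\alpha\in A_1=(0,e/I)$, the only NE is $\one$. It lies in $\Lambda_A$, and its stationary point lies in $X_A$.
\item For $\alpha\in A_3=(e^p/I,\infty)$, the only NE is $p\one$. It lies in $\Lambda_B$, and its stationary point lies in $X_B$.
\item For $\alpha\in A_2=[e/I,e^p/I]$, all NE lie in $\Lambda_C$, with stationary points in $X_C$, and $\log(I\alpha)\one$ is one of them. For $\alpha$ in the interior of $A_2$ there is a continuum of NE. At either endpoint there is exactly one.
\end{itemize}
\end{thm}
\begin{proof}
Appendix~\ref{app:ne} finds the equilibria and Appendix~\ref{app:conv} proves convergence. The statements on stationary points follow from (\ref{eq:demand}).
\end{proof}

The theorem in \cite{kiak} claims infinitely many equilibria on the whole closed interval $A_2$. The endpoints must be excepted, as the appendix of that paper itself observes.

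\section{Market Outcome and Other Update Rules}\label{sec:rules}

Theorem~\ref{thm:main} treats the myopic best response process of \cite{kiak}. The potential found there is not needed, but it can be read off from (\ref{eq:logR}) below. For positive prices,
\[
\sum_{j}(\log\lambda_j-\lambda_j)-\max\{0,\log S\}
\]
differs from $\log R_i$ by a term independent of $\lambda_i$. Also, a finite sequence of unilateral improvements that cannot be extended ends at a NE, by definition.

Three stronger forms of convergence fail, already for two operators with equal spectrum.

\subsubsection{Termination in finite time}
Let $\alpha\in A_3$ and start from $(1,1)$. A best response satisfies $\lambda_i\leq1+e^{\lambda_j-\lambda_i}$, so $\lambda_j<2$ forces $\lambda_i<2$. The NE $(2,2)$ is approached but never reached.

\subsubsection{Arbitrary improving steps}
By (\ref{eq:slope}) below, $R_i$ is strictly increasing in $\lambda_i$ on $(0,1)$. The operators can therefore take turns raising their prices toward $1/2$, gaining at every step, and the limit is not a NE.

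\subsubsection{Simultaneous best responses}
Let $\alpha$ be interior to $A_2$. For small $\epsilon>0$, the prices with $(y_1,y_2)=(\frac12\pm\epsilon,\frac12\mp\epsilon)$ are NE by Appendix~\ref{app:ne}. Simultaneous updates started at $y_1=y_2=\frac12+\epsilon$ thus alternate forever between this point and $y_1=y_2=\frac12-\epsilon$.

\section{Conclusions}\label{sec:concl}

The equilibrium theorem of \cite{kiak}, corrected at two parameter values, follows from the test (\ref{eq:test}) and a comparison inequality. Sequential best responses converge because, after everyone has moved, the kink stops any path that meets it. This argument does not use symmetry, so it also covers operators with different amounts of spectrum.

\appendices

\section{Analysis of the Evolutionary Game}

\begin{lem}\label{lem:users}
For each price vector, (\ref{eq:demand}) is the only stationary point with $x_i>0$ for all $i\in\mathcal{I}$.
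\end{lem}
\begin{proof}
At a stationary point, take an occupied option whose utility $U$ is lowest among the occupied options. It has no inflow, hence no outflow, so no option offers more than $U$. Thus all occupied options offer $U\geq U_0$, and $x_i=y_ie^{U_0-U}$ for $i\in\mathcal{I}$. If $U=U_0$, then $S=1-x_0\leq1$. If $U>U_0$, then $x_0=0$ and $S=e^{U-U_0}>1$. Both cases give (\ref{eq:demand}). Conversely, at (\ref{eq:demand}) every user has the highest utility on offer, so nobody switches.
\end{proof}

\section{Analysis of the Pricing Game $\mathcal{G_P}$}

\subsection{Best Response Pricing}

\begin{lem}\label{lem:test}
Best responses exist, are unique, and are characterized by (\ref{eq:test}).
\end{lem}
\begin{proof}
The price $0$ earns nothing. For $\lambda_i>0$,
\begin{equation}\label{eq:logR}
\log R_i=\log(N\alpha_i)+\log\lambda_i-\lambda_i-\max\{0,\log S\}.
\end{equation}
As $\lambda_i$ rises, $S$ strictly falls, and the slope of (\ref{eq:logR}) is
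\begin{equation}\label{eq:slope}
\frac1{\lambda_i}-1+\frac{y_i}{S}\ \ \text{if } S>1,
\qquad
\frac1{\lambda_i}-1\ \ \text{if } S<1 .
\end{equation}
At $S=1$ these are the left and right slopes respectively. Both expressions strictly decrease in $\lambda_i$ and the first exceeds the second, so (\ref{eq:logR}) is strictly concave. It tends to $-\infty$ as $\lambda_i\to0$ or $\lambda_i\to\infty$. It therefore has a unique maximizer among the allowed prices, characterized by two conditions: the left slope is nonnegative, and the right slope is nonpositive unless $\lambda_i=\lambda_{max}$. Since $\lambda_{max}>1$, substituting (\ref{eq:slope}) gives (\ref{eq:test}).
\end{proof}

\begin{lem}\label{lem:compare}
If price vectors $u,v$ satisfy $u\leq m(u)$ and $v\geq m(v)$, then $u\leq v$.
\end{lem}
\begin{proof}
Choose $i$ maximizing $u_i-v_i$. Then $u_i-u_j\geq v_i-v_j$ for all $j$, so (\ref{eq:m}) gives $u_i\leq m_i(u)\leq m_i(v)\leq v_i$.
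\end{proof}

\subsection{Analysis of Nash Equilibria}\label{app:ne}

Let $\alpha_i=\alpha$ for all $i$, so that $m(c\one)=p\one$ for every price $c$. By (\ref{eq:test}), any NE $\lambda$ satisfies $\one\leq\lambda\leq m(\lambda)$. Lemma~\ref{lem:compare} with $(u,v)=(\lambda,p\one)$ then gives
\begin{equation}\label{eq:box}
\one\leq\lambda\leq p\one,
\quad\text{hence}\quad
I\alpha e^{-p}\leq S\leq I\alpha e^{-1}.
\end{equation}
A NE with $S<1$ equals $\one$. A NE with $S>1$ satisfies $\lambda=m(\lambda)$, so it equals $p\one$ by (\ref{eq:box}) and Lemma~\ref{lem:compare} with $(u,v)=(p\one,\lambda)$.

If $\alpha\in A_1$, then (\ref{eq:box}) forces $S<1$. Also $S(\one)<1$, so $\one$ passes the test (\ref{eq:test}) and is the only NE.

If $\alpha\in A_3$, then (\ref{eq:box}) forces $S>1$. Also $S(p\one)>1$, so $p\one$ passes the test and is the only NE.

If $\alpha\in A_2$, then $S(\one)\geq1\geq S(p\one)$, so every NE has $S=1$. Put $c=\log(I\alpha)\in[1,p]$. The vector $c\one$ has $S=1$ and passes the test. If $c=1$ or $c=p$, it is the only point of $[1,p]^I$ with $S=1$, because $S$ strictly decreases in each price. If $1<c<p$, the strict inequalities $1<\lambda_i<m_i(\lambda)$ hold at $c\one$, and hence near it. The prices given by
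\[
(y_1,\ldots,y_I)=\Big(\frac1I+\epsilon,\ \frac1I-\epsilon,\ \frac1I,\ldots,\frac1I\Big)
\]
have $S=1$, and are therefore NE for all sufficiently small $|\epsilon|$. \hfill$\square$

\subsection{Convergence Analysis}\label{app:conv}

Now let the $\alpha_i$ be arbitrary. Every best response satisfies
\begin{equation}\label{eq:own}
\lambda_i\geq1,\qquad \lambda_i(1-y_i)\leq1 .
\end{equation}
Indeed, by (\ref{eq:test}), either $\lambda_i=1$, or $S\geq1$, $\lambda_i\geq1$ and $\lambda_i(1-y_i)\leq\lambda_i(1-y_i/S)\leq1$.

Since $y_i=\alpha_ie^{-\lambda_i}$, condition (\ref{eq:own}) involves only the price of operator $i$, and the moves of the others cannot destroy it. On a best response path it therefore holds for all $i$ and all $t\geq t_0$, where $t_0$ is a time by which everyone has had a turn. In particular the path is bounded, as $\lambda_i\leq1+\alpha_i\lambda_ie^{-\lambda_i}\leq1+\alpha_i$ for $t\geq t_0$. There are three cases.

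\emph{Case 1: $S=1$ at some time $t\geq t_0$.} When $S=1$, condition (\ref{eq:own}) is exactly the test (\ref{eq:test}). So $\lambda(t)$ is a NE, and the path stays there because best responses are unique.

\emph{Case 2: $S<1$ at all times $t\geq t_0$.} Every later turn sets a price to $1$. The path thus becomes constant at $\one$, which passes the test.

\emph{Case 3: $S\neq1$ at all times $t\geq t_0$, and $S>1$ at one of them.} A turn after $t_0$ that ends with $S<1$ replaces a price of at least $1$ by $1$, so it cannot have lowered $S$. Hence, once $S>1$, this remains true, and every later turn of operator $i$ ends with $\lambda_i=m_i(\lambda)$.

Let $u=\limsup\lambda(t)$ and $v=\liminf\lambda(t)$, componentwise, and fix $i$. The price $\lambda_i$ changes only at the turns of $i$, and there are infinitely many of them. So the price vectors just after these turns have a subsequence converging to some $z\leq u$ with $z_i=u_i$. Continuity and monotonicity of $m_i$ give
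\[
u_i=m_i(z)\leq m_i(u).
\]
In the same way, $v_i\geq m_i(v)$. As this holds for every $i$, Lemma~\ref{lem:compare} gives $u\leq v$. The path therefore converges to $u=v$, and $u=m(u)$. Finally $S(u)\geq1$, so $u$ passes the test (\ref{eq:test}) and is a NE. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{kiak} O. Korcak, G. Iosifidis, T. Alpcan, and I. Koutsopoulos, ``Competition and regulation in a wireless operators market: An evolutionary game perspective,'' arXiv:1112.2437, 2011.

\bibitem{ms} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol. 14, pp. 124--143, 1996.

\bibitem{kuk} N. S. Kukushkin, ``Cournot tatonnement and potentials,'' MPRA Paper 59523, 2014.

\bibitem{wiopt} O. Korcak, T. Alpcan, and G. Iosifidis, ``Collusion of operators in wireless spectrum markets,'' in \emph{Proc. WiOpt}, 2012.

\bibitem{tmc} O. Korcak, G. Iosifidis, T. Alpcan, and I. Koutsopoulos, ``Operator collusion and market regulation policies for wireless spectrum management,'' \emph{IEEE Trans. Mobile Computing}, vol. 15, no. 10, pp. 2537--2549, 2016.

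\bibitem{mr} P. Milgrom and J. Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica}, vol. 58, no. 6, pp. 1255--1277, 1990.

\bibitem{gallego} G. Gallego, W. T. Huh, W. Kang, and R. Phillips, ``Price competition with the attraction demand model: Existence of unique equilibrium and its stability,'' \emph{Manufacturing \& Service Operations Management}, vol. 8, no. 4, pp. 359--375, 2006.

\bibitem{nz} N. Nisan and E. Zerah, ``Domination-avoiding learning agents cannot collude,'' arXiv:2606.01275, 2026.

\bibitem{salop} S. C. Salop, ``Monopolistic competition with outside goods,'' \emph{Bell Journal of Economics}, vol. 10, no. 1, pp. 141--156, 1979.

\bibitem{merel} P. R. M\'erel and R. J. Sexton, ``Kinked-demand equilibria and weak duopoly in the Hotelling model of horizontal differentiation,'' \emph{The B.E. Journal of Theoretical Economics}, vol. 10, no. 1, 2010.

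\end{thebibliography}

\end{document}
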